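\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Normal}{\mathcal N}
\newcommand{\Eh}{\mathcal E_h(p)}

\title{Optimal Node Counts for Matrix Certificates\\of Schur-Rational Gaussian Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study certified computation of the mean, Hermite coefficients, and residual energy of $H=P+R^2/S$, where $P,R,S$ are quadratic in a $q$-dimensional Gaussian vector.
The matrix certificate of Li (2026) reaches tolerance $\eps$ with $O(\log(1/\eps)\log\log(1/\eps))$ shared quadrature nodes and a constant that depends on $H$.
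We construct a positive rule with at most $\min\{4q+1,\ 8\lceil\log_2(1/\eps)\rceil+513\}$ nodes that gives a relative Loewner enclosure for every such $H$.
The second bound is independent of the dimension and of the floor, spectrum, and noncentrality of $S$.
The same nodes give a dimension-free coefficient radius and a residual-energy interval.
A matching lower bound shows that the worst-case node count is $\Theta(\min\{q,\log(1/\eps)\})$.
Our rule reads the spectrum of $S$, and we prove that the iterated logarithm is unavoidable for rules chosen from uniform bounds on $S$ alone.
\end{abstract}

\section{Introduction}

An audit outcome can be a rational function of hidden table entries.
Ridge regret after completing one feature has the form $P+R^2/S$ with quadratic $P,R,S$.
\citet{li2026} predicts such outcomes with a kernel assembled from their degree-two Gaussian projections.
The numerical guarantees for that predictor rest on Theorem~4.1 of that paper, which encloses the projection and its residual energy by quadrature of a matrix-valued Laplace integral.
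Each node costs $O(q^3)$ operations in dimension $q$, and tolerance $\eps$ takes $O(\log(1/\eps)\log\log(1/\eps))$ nodes.
The hidden constant involves the dimension, the floor of $S$, and an exponential moment.

General tools have similar limits.
Exponential sums for $1/s$ pay for the logarithm of the range of $s$, and the relevant range of $S$ grows as the tolerance shrinks.
Series for quadratic forms converge geometrically, at a rate that deteriorates with the spread of the eigenvalues \citep{braess2009,ruben1962,bao2013}.

We remove both the iterated logarithm and the hidden constant.
The integrand is a scalar weight times a rational function, with one pole for each eigenvalue of the quadratic part of $S$.
A rational Gauss rule cancels the poles of the $k$ largest eigenvalues.
These same eigenvalues force the weight to decay wherever the remaining poles matter.
The two effects combine into an error of order $2^{-k}$ for every spectrum.

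\begin{itemize}
\item We construct one positive rule, with $O(\min\{q,\log(1/\eps)\})$ nodes and absolute constants, that serves all numerators of bounded degree (Theorem~\ref{thm:rule}).
\item We strengthen the matrix and residual certificate to relative error, with a coefficient radius that has no dimension factor (Theorem~\ref{thm:cert}).
\item We prove that this node count is optimal up to constants, and that the earlier count is optimal among rules that use only uniform bounds (Theorems~\ref{thm:lower} and~\ref{thm:oblivious}).
\end{itemize}

\section{Rational task operators and shared nodes}
\label{sec:problem}

Let $x\sim\Normal(0,I_q)$.
A \emph{profile} is a function
\begin{equation}
H=P+R^2/S,\qquad P\geq0,\qquad S\geq\delta>0,
\end{equation}
where $P,R,S$ are real polynomials in $x$ of degree at most two.
Write $S=s_0+s^\top x+x^\top Nx$ with $N$ symmetric.
The floor forces $N\succeq0$ and $s\in\operatorname{range}N$.
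Let $\lambda_1\geq\dots\geq\lambda_q\geq0$ be the eigenvalues of $2N$ and let $r$ be its rank.
After a rotation,
\begin{equation}
S=s_*+\frac12\sum_{i\leq r}\lambda_i(x_i+b_i)^2,\qquad s_*\geq\delta.
\label{eq:diag}
\end{equation}

Following \citet{li2026}, put $z=(1,x^\top)^\top$, with entries indexed from zero, and
\begin{equation}
M=\E[zz^\top H]=M_P+\int_0^\infty G(u)\,du,\qquad
M_P=\E[zz^\top P],\qquad G(u)=\E[zz^\top R^2e^{-uS}].
\end{equation}
Let $\mu=\E H$, and let $\beta$ list the coefficients of $H$ on the orthonormal polynomials $x_i$, $(x_i^2-1)/\sqrt2$, and $x_ix_j$ for $i<j$.
The pair $(\mu,\beta)$ is a linear function of $M$.
The residual energy is $\rho^2=\norm H^2-\mu^2-\norm\beta^2$, where $\norm H^2=\E H^2$.

A \emph{shared node} is a point $u$ at which $G(u)$, $\E[PR^2e^{-uS}]$, and $\E[R^4e^{-uS}]$ are evaluated.
Closed formulas give all three in $O(q^3)$ operations \citep[Appendix~C]{li2026}.
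For a rule with nodes $u_j$ and weights $w_j$, a polynomial $p$, and $h\in\{0,1\}$, define
\begin{equation}
Q_h[p]=\sum_{j=1}^nw_ju_j^h\,\E[pe^{-u_jS}],\qquad
\Eh=\E\bigl[|p|/S^{h+1}\bigr].
\end{equation}
The target of $Q_h[p]$ is $\int_0^\infty u^h\E[pe^{-uS}]\,du=\E[p/S^{h+1}]$.

\section{A spectrum-adapted positive rule}
\label{sec:rule}

Fix an even degree $d\geq8$ and a tolerance $0<\eps\leq1/2$.
Put
\[
D=d/2,\qquad k=\lceil\log_2(1/\eps)\rceil+d^2,\qquad Z(u)=\E e^{-uS}.
\]
Choose a node count and a denominator by
\begin{equation}
(n,\Omega(u))=
\begin{cases}
\Bigl(Dr+1,\ \prod_{i\leq r}(1+\lambda_iu)^d\Bigr),& r\leq2k,\\[4pt]
\Bigl(dk+1,\ (1+\lambda_ku)^{dk+D-1}\prod_{i<k}(1+\lambda_iu)^d\Bigr),& r>2k.
\end{cases}
\label{eq:omega}
\end{equation}
Let $(u_j,\nu_j)_{j\leq n}$ be the $n$-point Gauss rule for the measure $Z(u)\Omega(u)^{-1}du$ on $(0,\infty)$, and set
\begin{equation}
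w_j=\nu_j\,\Omega(u_j)/Z(u_j).
\label{eq:weights}
\end{equation}
The nodes and weights are positive and depend only on $S$, $d$, and $\eps$.

\begin{theorem}[Dimension-free shared rule]
\label{thm:rule}
For every $q$ and every quadratic $S\geq\delta>0$, the rule \eqref{eq:weights} has
\[
n=\min\bigl\{dr/2,\ d\lceil\log_2(1/\eps)\rceil+d^3\bigr\}+1
\]
nodes.
For every real polynomial $p$ of degree at most $d$ and both $h\in\{0,1\}$,
\begin{equation}
\bigl|Q_h[p]-\E[p/S^{h+1}]\bigr|\leq\eps\,\Eh.
\label{eq:main}
\end{equation}
The error is zero when $r\leq2k$.
\end{theorem}

The exact case is an elementary use of rational Gauss quadrature.
The main content is the case $r>2k$, where arbitrarily many poles are left uncancelled.
In the variable $t=\lambda_ku/(1+\lambda_ku)$, these poles lie outside the closed unit disc.
Taylor truncation gains a factor $t^{dk}$, and the weight $Z$ supplies a power of $1-t$ proportional to $k$.
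Their product is exponentially small on all of $[0,1]$.
The remaining difficulty is a bound on the unit circle that does not grow with $q$ or the shifts $b_i$.
We bound it by a power of the logarithmic derivative of $Z$, which the decay of $Z$ then absorbs.
Appendix~\ref{app:rule} gives the proof.

\paragraph{Cost of constructing the rule.}
The Gauss rule depends on $S$, so its construction must be counted.
We charge unit cost for real arithmetic and elementary functions, and $O(m^3)$ for a symmetric eigenproblem of order $m$.
Gauss--Legendre rules are taken as tabulated.
Put $\ell=\log_2(2/\eps)$ and $\kappa=\E S/\delta$.

\begin{proposition}[Construction cost]
\label{prop:cost}
Fix $d$.
\begin{enumerate}
\item[(a)] For every $S$, a positive rule with at most $n$ nodes satisfying \eqref{eq:main} can be constructed in $O(q^3+q\ell\log(\kappa\ell))$ operations.
The constant depends only on $d$.
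\item[(b)] For a fixed $S$, a positive rule with $Dr+1$ nodes satisfying \eqref{eq:main} can be constructed in $O(\ell)$ operations and one incomplete-gamma evaluation, with no auxiliary quadrature.
The constant depends on $S$ and $d$.
\end{enumerate}
\end{proposition}

An iterated logarithm survives in part (a), but only in a scalar stage whose points cost $O(q)$ each.
Part (b) removes it for a fixed profile, which is the setting of the earlier rate.
Appendix~\ref{app:cost} proves both parts.

\section{Relative numerical certification}
\label{sec:cert}

Take $d=8$ and define
\[
\widehat G=\sum_jw_jG(u_j),\qquad
\widehat m=\E P^2+2Q_0[PR^2]+Q_1[R^4],\qquad
\overline m=\widehat m/(1-\eps).
\]
Let $(\widehat\mu,\widehat\beta)$ be the coefficients read from $M_P+\widehat G$.

\begin{theorem}[Relative matrix and residual certificate]
\label{thm:cert}
For every profile and every $0<\eps\leq1/2$, at most
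\begin{equation}
\min\bigl\{4r+1,\ 8\lceil\log_2(1/\eps)\rceil+513\bigr\}
\label{eq:count}
\end{equation}
shared nodes give the following bounds.
The matrices $L=M_P+\widehat G/(1+\eps)$ and $U=M_P+\widehat G/(1-\eps)$ satisfy
\begin{equation}
L\preceq M\preceq U,\qquad U-L\preceq4\eps M.
\label{eq:loewner}
\end{equation}
Moreover $|\widehat m-\norm H^2|\leq\eps\norm H^2$, so that $\norm H^2\leq\overline m$, and
\begin{equation}
\bigl\|(\widehat\mu,\widehat\beta)-(\mu,\beta)\bigr\|\leq\eps\norm H,\qquad
\bigl|\widehat m-\widehat\mu^2-\|\widehat\beta\|^2-\rho^2\bigr|\leq4\eps\norm H^2.
\label{eq:coef}
\end{equation}
\end{theorem}

The computed number $\overline m$ turns \eqref{eq:coef} into explicit radii.
The earlier coefficient radius is $\sqrt{(q+1)/2}\,\norm{U-L}_F/2$, and ours has no such dimension factor.
An absolute tolerance $\eta$ for the mean, coefficients, and residual energy follows by taking $\eps$ of order $\eta/\max(1,\norm H^2)$.
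For the task sizes $q=8$ and $q=32$ in \citet{li2026}, the rule \eqref{eq:weights} is exact with at most $33$ and $129$ nodes.

With Proposition~\ref{prop:cost}(a), the whole certificate costs
$O(q^3\min\{q,\ell\}+q\ell\log(\kappa\ell))$ operations with an absolute constant.
The finite-panel certificate costs $O(q^3\ell\log\ell)$ with a profile-dependent constant.
Appendix~\ref{app:cost} explains how ball arithmetic encloses our computed quantities.
Rounding and storage radii are then added, as in the earlier certificate.

\begin{algorithm}[t]
\caption{Spectrum-adapted certificate}
\begin{algorithmic}[1]
\REQUIRE Quadratics $P,R,S$, floor $\delta$, tolerance $\eps$
\STATE Compute the eigenvalues of $2N$ and choose $(n,\Omega)$ by \eqref{eq:omega} with $d=8$.
\STATE Evaluate the scalar weight $Z/\Omega$ on the grid of Appendix~\ref{app:grid}.
\STATE Form the $n$-point Gauss rule of this discrete measure and the weights \eqref{eq:weights}.
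\STATE Evaluate the tilted matrix moments at the $n$ nodes.
\STATE \textbf{return} $L$, $U$, $(\widehat\mu,\widehat\beta)$, and the radii \eqref{eq:coef}
\end{algorithmic}
\end{algorithm}

\paragraph{Propagation to the task kernel.}
Let task $i$ have profile $H_i(x_i)$, where $x_i=A_iX$, $A_iA_i^\top=I$, and $X$ is a common standard Gaussian vector.
Put $C_{ij}=A_iA_j^\top$.
Because \eqref{eq:main} covers all numerators, projections of any order can be certified.

\begin{corollary}[Certified kernel of any order]
\label{cor:kernel}
Let $m\geq2$ and use Theorem~\ref{thm:rule} with $d\geq m+4$ for each task.
Let $\widehat K$ be the Gram matrix of the computed projections on chaos orders $1,\dots,m$.
Let $\rho_{i,m}$ be the norm of the part of $H_i$ above order $m$.
Then
\[
|\operatorname{Cov}(H_i,H_j)-\widehat K_{ij}|
\leq\norm{C_{ij}}_{\rm op}^{m+1}\rho_{i,m}\rho_{j,m}+3\eps\norm{H_i}\norm{H_j}.
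\]
\end{corollary}

The first term is a classical chaos estimate \citep[compare][]{arcones1994}.
For $m=2$ it refines the bound $\rho_i\rho_j$ in Theorem~3.1 of \citet{li2026}.
The nodes of Theorem~\ref{thm:cert} already cover $m\leq4$.

\section{Optimal node counts}
\label{sec:lower}

The first lower bound lets the rule depend on the entire profile and use complex nodes and weights.

\begin{theorem}[Lower bound for all rules]
\label{thm:lower}
Let $n\geq1$ and $q\geq2n+1$.
Take $P=0$, $R=1$, and
\[
S=1+\sum_{i=1}^{2n+1}\frac{x_i^2}{2(2n+i)}.
\]
For all complex $w_1,\dots,w_n$ and all complex $u_1,\dots,u_n$ with $\operatorname{Re}u_j>-(2n+1)$,
\[
\max_{1\leq i\leq2n+1}\Bigl|M_{ii}-\sum_{j=1}^nw_jG_{ii}(u_j)\Bigr|\geq2^{-20n}.
\]
\end{theorem}

This profile is well conditioned, with $\delta=1$, $\E S\leq3/2$, and $\lambda_1/\lambda_r\leq2$.
Let $n^*(q,\eps)$ be the least $n$ for which every profile in dimension $q$ admits an $n$-node rule with
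\[
(1-\eps)(M-M_P)\preceq\sum_jw_jG(u_j)\preceq(1+\eps)(M-M_P).
\]

\begin{corollary}[Worst-case node complexity]
\label{cor:optimal}
For all $q\geq1$ and $0<\eps\leq1/2$,
\[
\min\bigl\{q/2,\ \tfrac1{20}\log_2(1/\eps)\bigr\}\leq n^*(q,\eps)\leq
\min\bigl\{4q+1,\ 8\lceil\log_2(1/\eps)\rceil+513\bigr\}.
\]
\end{corollary}

The finite-panel rule of \citet{li2026} uses only the floor and upper bounds on $\norm N$ and exponential moments.
The next family has floor $1$, $\norm N\leq1/2$, and $\E e^{S/2}\leq4\sqrt e$.
That construction therefore gives one rule for the whole family, and the next theorem shows that its order cannot be improved.

\begin{theorem}[Lower bound without spectral adaptation]
\label{thm:oblivious}
For $v,v'\geq1$, put
\[
S_{v,v'}=1+\frac{x_1^2+x_2^2}{2v}+\frac{x_3^2+x_4^2}{2v'}.
\]
Suppose one $n$-node rule, with complex weights and $\operatorname{Re}u_j>-1$, approximates $\E[1/S_{v,v'}]$ within $\eps$ for all $v,v'\geq1$.
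Then, as $\eps\to0$,
\[
n\geq\Bigl(\frac1{6\pi^2}-o(1)\Bigr)\ln(1/\eps)\ln\ln(1/\eps).
\]
\end{theorem}

Appendix~\ref{app:lower} proves these three statements.

\section{Related work}

The closest result is Theorem~4.1 of \citet{li2026}.
The profile class, the matrix integral, the tilted-moment formulas, and the certified quantities all come from that paper.

Gauss rules with prescribed poles are due to \citet{gautschi1993} and \citet{vanassche1993}, and their construction by discretization is standard \citep{gautschi2004}.
Rys quadrature integrates Gaussian Coulomb moments exactly with a Gauss rule for a scalar weight \citep{dupuis1976}.
Our exact case applies the same idea with several eigenvalues.
Our contribution is the choice of a few poles together with an error bound that is uniform over all quadratic denominators.

Exponential sums approximate $1/s$ on $[1,K]$ with $O(\log(1/\eps)\log K)$ terms for $K\geq2$ \citep{braess2009}.
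\citet{koyama2023} and \citet{plonka2026} give constructions by Gauss quadrature, and \citet{darrow2026} determines the sharp half-line rate.
Applied pointwise to $1/S$, such bounds need a range $K$ of order $\kappa\log(1/\eps)$, so they retain $\kappa$ and the iterated logarithm.
Our lower bounds use the classical device of a nonnegative test function vanishing at the nodes, which also appears in \citet{darrow2026}.
The geometric spacing in Theorem~\ref{thm:oblivious} follows \citet{newman1964}.

Integral and series formulas for ratios of Gaussian quadratic forms appear in \citet{bao2013} and \citet{hillier2014}, and \citet{ahmed2026} survey current methods.
Expansions of the type introduced by \citet{ruben1962} need $O(\log(1/\eps))$ terms for a fixed form, with a constant that grows with $\lambda_1/\lambda_r$.
Proposition~\ref{prop:cost}(b) uses such an expansion and a short recursion.
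We know of no earlier bound that is uniform in dimension, spectrum, and noncentrality.

\section{Conclusion}

A relative certificate for Schur-rational Gaussian functionals needs $\Theta(\min\{q,\log(1/\eps)\})$ shared nodes in the worst case.
A rational Gauss rule with poles at the largest eigenvalues attains this order with absolute constants.
The constants in Corollary~\ref{cor:optimal} are not optimized.
We report no experiments and prove no bound on working precision, so we make no timing claim against existing implementations.

\section*{AI Disclosure Statement}
A generative AI model produced the results and text of this paper. No code was run.

\begin{thebibliography}{99}\small
\bibitem[Ahmed et~al.(2026)]{ahmed2026}
M.~Ahmed, M.~Ghazal, M.~Mahadi, and T.~Y. Al-Naffouri. Quadratic forms in Gaussian random variables: computational methods and recent trends. arXiv:2612.44912.
\bibitem[Arcones(1994)]{arcones1994}
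M.~A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 1994.
\bibitem[Bao and Kan(2013)]{bao2013}
Y.~Bao and R.~Kan. On the moments of ratios of quadratic forms in normal random variables. \emph{J. Multivariate Anal.} 117, 2013.
\bibitem[Braess and Hackbusch(2009)]{braess2009}
D.~Braess and W.~Hackbusch. On the efficient computation of high-dimensional integrals and the approximation by exponential sums. In \emph{Multiscale, Nonlinear and Adaptive Approximation}. Springer, 2009.
\bibitem[Darrow(2026)]{darrow2026}
D.~Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705.
\bibitem[Dupuis et~al.(1976)]{dupuis1976}
M.~Dupuis, J.~Rys, and H.~F. King. Evaluation of molecular integrals over Gaussian basis functions. \emph{J. Chem. Phys.} 65, 1976.
\bibitem[Gautschi(1993)]{gautschi1993}
W.~Gautschi. Gauss-type quadrature rules for rational functions. In \emph{Numerical Integration IV}. Birkh\"auser, 1993.
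\bibitem[Gautschi(2004)]{gautschi2004}
W.~Gautschi. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.
\bibitem[Hillier et~al.(2014)]{hillier2014}
G.~Hillier, R.~Kan, and X.~Wang. Generating functions and short recursions, with applications to the moments of quadratic forms in noncentral normal vectors. \emph{Econometric Theory} 30, 2014.
\bibitem[Janson(1997)]{janson1997}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Koyama(2023)]{koyama2023}
Y.~M. Koyama. Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931.
\bibitem[Li(2026)]{li2026}
P.~Li. Calibrated functional prediction from overlapping nonlinear observations. arXiv:2611.20567.
\bibitem[Newman(1964)]{newman1964}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 1964.
\bibitem[Plonka et~al.(2026)]{plonka2026}
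G.~Plonka, Y.~Riebe, and A.~Cuyt. Approximation by short exponential sums with geometric error decay based on Gauss quadrature. arXiv:2606.03855.
\bibitem[Ruben(1962)]{ruben1962}
H.~Ruben. Probability content of regions under spherical normal distributions, IV. \emph{Ann. Math. Statist.} 33, 1962.
\bibitem[Van Assche and Vanherwegen(1993)]{vanassche1993}
W.~Van Assche and I.~Vanherwegen. Quadrature formulas based on rational interpolation. \emph{Math. Comp.} 61, 1993.
\end{thebibliography}

\appendix
\section{Proof of the dimension-free rule}
\label{app:rule}

We use two standard facts.
First, a positive measure on $(0,\infty)$ with finite moments and more than $n$ support points has an $n$-point Gauss rule.
Its nodes and weights are positive, and it is exact through degree $2n-1$ \citep{gautschi2004}.
Second, under any Gaussian law, a polynomial of degree at most $d$ satisfies $\norm p_4\leq3^{d/2}\norm p_2$ \citep[Chapter~5]{janson1997}.
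H\"older's inequality $\norm p_2\leq\norm p_1^{1/3}\norm p_4^{2/3}$ then gives
\begin{equation}
\norm p_2\leq3^d\norm p_1.
\label{eq:hyper}
\end{equation}
Throughout, $p$ is a real polynomial of degree at most $d=2D$.

\subsection{Tilted moments}

Use the coordinates of \eqref{eq:diag}, and for $i\leq r$ put
\[
c_i(u)=\frac1{1+\lambda_iu},\qquad y_i(u)=1-c_i(u).
\]
Let $\E_u$ denote expectation under the law with density $e^{-uS}/Z(u)$ relative to $\Normal(0,I_q)$.
Under this law the coordinates are independent, $x_i+b_i\sim\Normal(b_ic_i,c_i)$ for $i\leq r$, and the other coordinates are standard.
Hence
\begin{equation}
\sigma(u):=-\frac{Z'(u)}{Z(u)}=\E_uS
=s_*+\frac12\sum_{i\leq r}\lambda_ic_i(u)\bigl(1+b_i^2c_i(u)\bigr).
\label{eq:sigma}
\end{equation}
Each $uc_i(u)$ is increasing, so $u^2\sigma(u)$ is increasing.
Write $\phi(u)=\E_up$, so that $\E[pe^{-uS}]=Z(u)\phi(u)$.

\begin{lemma}[Change of tilt]
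\label{lem:tilt}
The function $\phi$ is a polynomial of total degree at most $d$ in $y_1(u),\dots,y_r(u)$.
Let $a\geq0$, let $u$ be complex with all $1+\lambda_iu\neq0$, and put $\tau_i=\lambda_i(u-a)c_i(u)$.
If $T\geq0$ and $\sum_{i\leq r}|\tau_i|^2(1+b_i^2c_i(a))\leq T^2$, then
\[
|\phi(u)|\leq2\cdot3^d\,(T+D)^d\,\E_a|p|.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be the vector $x$ standardized under $\E_a$.
For real $u\geq0$, the coordinates of $\xi$ are independent under $\E_u$.
Their means are $m_i=-b_i\sqrt{c_i(a)}\,\tau_i$ and their variances are $c_i(u)/c_i(a)=1-\tau_i$, where $m_i=\tau_i=0$ for $i>r$.
Thus
\[
\E_u\exp(\theta^\top\xi-\norm\theta^2/2)=\exp\Bigl(\theta^\top m-\frac12\sum_i\tau_i\theta_i^2\Bigr).
\]
The Hermite expansion of $p$ has coefficient tensors $\Gamma_j=\E_a\nabla_\xi^jp$, and $\E_ap^2=\sum_j\norm{\Gamma_j}_F^2/j!$.
Comparing coefficients of $\theta$ gives
\[
\phi(u)=\sum_{j\leq d}\sum_{2l\leq j}
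\frac{\bigl\langle\Gamma_j,\ m^{\otimes(j-2l)}\otimes\operatorname{diag}(-\tau)^{\otimes l}\bigr\rangle}{(j-2l)!\,l!\,2^l}.
\]
For $a=0$ we have $\tau_i=y_i$, which proves the first claim.
The right side is rational in $u$, so the identity extends to complex $u$.

By hypothesis $\norm m\leq T$ and $\norm{\operatorname{diag}\tau}_F\leq T$.
Also
\[
\frac{j!}{(j-2l)!\,l!\,2^l}=\binom jl\frac{(j-l)!}{(j-2l)!\,2^l}\leq\binom jlD^l.
\]
The binomial theorem and Cauchy--Schwarz now give
\[
|\phi(u)|\leq\sum_{j\leq d}\frac{\norm{\Gamma_j}_F}{j!}(T+D)^j
\leq\sqrt e\,(T+D)^d(\E_ap^2)^{1/2}.
\]
Apply \eqref{eq:hyper} under $\E_a$.
\end{proof}

\subsection{A bound on the unit circle}

Assume $\lambda:=\lambda_k>0$, and put
\[
t=\frac{\lambda u}{1+\lambda u},\qquad
\pi_i(t)=t+(1-t)\frac\lambda{\lambda_i},\qquad
\Pi(t)=\prod_{i<k}\pi_i(t)^d.
\]
Then $y_i=t/\pi_i(t)$ for $i\leq r$.
For $i\leq k$, $\pi_i(t)$ is a convex combination of $t$ and $1$.
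Hence $|\pi_i|\leq1$ on the closed unit disc and $\pi_i(t)\geq t$ on $[0,1]$.
For $k\leq i\leq r$, we have $|\pi_i(t)|\geq\lambda/\lambda_i-(\lambda/\lambda_i-1)|t|\geq1$ on the closed unit disc.
By the first claim of Lemma~\ref{lem:tilt}, the function
\[
\Psi(t)=(1-t)^D\,\Pi(t)\,\phi(u(t))
\]
is therefore holomorphic on a neighbourhood of the closed unit disc.
Let $A=\max_{|t|=1}|\Psi(t)|$.

\begin{lemma}[Circle bound]
\label{lem:circle}
For every $a$ with $0<\lambda a\leq1/2$,
\[
A\leq2\bigl(338\,\sigma(a)/\lambda\bigr)^D\,\E_a|p|.
\]
\end{lemma}

\begin{proof}
By continuity it suffices to treat $|t|=1$ with $t\neq1$ and all $\pi_i(t)\neq0$.
Put $\chi=2/|1-t|\geq1$ and $Y=\max_{i\leq r}|y_i|$.
We have $|y_i|\geq1$ for $i\leq k$ and $|y_i|\leq1$ for $i\geq k$.
Thus $Y\geq1$ and $|\Pi(t)|\leq Y^{-d}$.

Since $(\lambda/\lambda_i)|1-t|=|\pi_i-t|\leq2\max(1,|\pi_i|)$, we have
\[
\min(1,|y_i|)\leq\chi\min(1,\lambda_i/\lambda).
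\]
The map $\lambda_i\mapsto\lambda_i/(1+\lambda_ia)$ is increasing and $\lambda a\leq1/2$, so
\begin{equation}
\lambda_ic_i(a)\geq\tfrac23\min(\lambda_i,\lambda).
\label{eq:min}
\end{equation}
Next, $\tau_i=y_i(1-a/u)$ and $|a/u|=\lambda a\,|1-t|\leq1$.
Therefore $|\tau_i|\leq2|y_i|\leq2Y\min(1,|y_i|)$, and
\[
|\tau_i|^2\leq4Y^2\min(1,|y_i|)\leq6Y^2\chi\,\lambda_ic_i(a)/\lambda.
\]
By \eqref{eq:sigma}, Lemma~\ref{lem:tilt} applies with $T^2=12Y^2\chi\,\sigma(a)/\lambda$.

Equations \eqref{eq:sigma} and \eqref{eq:min} give $\sigma(a)\geq k\lambda/3$.
Hence $T^2\geq4k\geq4d^2$ and $T+D\leq5T/4$.
It follows that
\[
|\Psi(t)|\leq(2/\chi)^D\,Y^{-d}\cdot2\cdot9^D\Bigl(\frac{25}{16}\cdot12Y^2\chi\frac{\sigma(a)}\lambda\Bigr)^D\E_a|p|
=2\Bigl(337.5\,\frac{\sigma(a)}\lambda\Bigr)^D\E_a|p|.\qedhere
\]
\end{proof}

\subsection{An approximant with a small majorant}

Let $\Omega$ be the second denominator in \eqref{eq:omega}, and let $V$ be the space of functions $\varpi(u)/\Omega(u)$ with $\varpi$ a polynomial of degree at most $2dk+1$.
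Since $1-t=(1+\lambda u)^{-1}$ and $\pi_i=(\lambda/\lambda_i)(1+\lambda_iu)/(1+\lambda u)$, the function $(1+\lambda u)^{2dk+1}(1-t)^{D+2}\Pi(t)$ is a constant multiple of $\Omega(u)$.
Consequently
\begin{equation}
V=\Bigl\{\frac{\varpi(t)}{(1-t)^{D+2}\,\Pi(t)}:\ \deg\varpi\leq2dk+1\Bigr\}.
\label{eq:V}
\end{equation}

\begin{lemma}[Majorant]
\label{lem:majorant}
There are functions $f,g$ with $f,uf,g,ug\in V$ such that, for all $u>0$ and $h\in\{0,1\}$,
\[
|\phi(u)-f(u)|\leq g(u),\qquad
u^hZ(u)g(u)\leq\frac\eps8\cdot\frac\lambda{(1+\lambda u)^2}\,\Eh.
\]
\end{lemma}

\begin{proof}
Let $\Psi_0$ be the Taylor polynomial of $\Psi$ at zero of degree $2dk-1$, and put
\[
f=\frac{\Psi_0(t)}{(1-t)^D\,\Pi(t)},\qquad
g=\frac{A\,t^{2dk}}{(1-t)^{D+1}\,\Pi(t)}.
\]
The membership claims follow from \eqref{eq:V} and $u=t/(\lambda(1-t))$.
Cauchy's estimate bounds every Taylor coefficient of $\Psi$ by $A$, so $|\phi-f|\leq g$.
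Since $\Pi(t)\geq t^{d(k-1)}$ on $[0,1]$,
\begin{equation}
g\leq A\,t^{dk+d}(1-t)^{-D-1}.
\label{eq:g}
\end{equation}

Fix $u>0$ and take any $a$ with $t/4\leq\lambda a\leq t/2$.
Then $(1-t)/4\leq a/u\leq1/2$.
Put $\Lambda=\int_a^u\sigma(v)\,dv$, so that $Z(u)=Z(a)e^{-\Lambda}$.
We need two lower bounds on $\Lambda$.
Monotonicity of $v^2\sigma(v)$ gives
\[
\Lambda\geq a\sigma(a)(1-a/u)\geq t\sigma(a)/(8\lambda).
\]
The $k$ largest eigenvalues give $\sigma(v)\geq\frac k2\lambda/(1+\lambda v)$, and hence
\[
e^{-\Lambda}\leq\Bigl(\frac{1+\lambda a}{1+\lambda u}\Bigr)^{k/2}\leq\bigl(\tfrac32(1-t)\bigr)^{k/2}.
\]
Insert the first bound in Lemma~\ref{lem:circle} and use $\Lambda^D\leq(2d/e)^De^{\Lambda/4}$.
As $338\cdot16/e<2000$, we obtain
\[
A\leq2(2000d/t)^De^{\Lambda/4}\,\E_a|p|.
\]
The second bound and $u^h\leq4a^h/(1-t)$ then give
\[
A\,u^hZ(u)\leq\frac{8(2000d/t)^D}{1-t}\bigl(\tfrac32(1-t)\bigr)^{3k/8}\,a^h\,\E[|p|e^{-aS}].
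\]
The left side does not depend on $a$.
Average over the range of $a$, which has length $t/(4\lambda)$, and use $\int_0^\infty a^h\E[|p|e^{-aS}]\,da=\Eh$.
Together with \eqref{eq:g} and $t^{d-D-1}\leq1$, this yields
\[
u^hZ(u)g(u)\leq32(2000d)^D\Bigl[t^{dk}\bigl(\tfrac32\bigr)^{3k/8}(1-t)^{3k/8-D-4}\Bigr]\lambda(1-t)^2\,\Eh.
\]

It remains to check the constants.
Since $k\geq d^2\geq4d+32$, we have $3k/8-D-4\geq k/4$.
Since $d\geq8$ and $t^{32}(1-t)\leq1/64$, the bracket is at most
\[
\Bigl[\bigl(\tfrac32\bigr)^{1/2}\bigl(t^{32}(1-t)\bigr)^{1/4}\Bigr]^k\leq(3/16)^{k/2}\leq2^{-k}.
\]
For $d\geq8$ we also have $2000d\leq2^{d+6}$ and $5+D(d+6)\leq d^2-3$.
Thus $32(2000d)^D2^{-k}\leq2^{d^2-k-3}\leq\eps/8$.
\end{proof}

\subsection{Quadrature error}

Call a positive measure $\omega$ on $(0,\infty)$ \emph{admissible} if $\int v(1+vu)^{-2}\,d\omega(u)\leq1$ for every $v>0$.
Lebesgue measure is admissible.
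Because $Z(u)\leq e^{-\delta u}$ and $\Omega\geq1$, the measure $Z\Omega^{-1}d\omega$ has finite moments.

\begin{proposition}[Compression of an admissible measure]
\label{prop:compress}
Let $\omega$ be admissible with more than $n$ support points.
Form \eqref{eq:weights} from the Gauss rule of $Z\Omega^{-1}d\omega$.
Then, for $h\in\{0,1\}$,
\[
\Bigl|Q_h[p]-\int u^h\,\E[pe^{-uS}]\,d\omega(u)\Bigr|\leq\frac\eps4\,\Eh,
\]
and the left side is zero when $r\leq2k$.
\end{proposition}

\begin{proof}
By construction, $\sum_jw_jZ(u_j)F(u_j)=\int ZF\,d\omega$ whenever $\Omega F$ is a polynomial of degree at most $2n-1$.
If $r\leq2k$, Lemma~\ref{lem:tilt} shows that $u^h\Omega\phi$ is a polynomial of degree at most $dr+1=2n-1$.
The rule is then exact.

If $r>2k$, then $\lambda_k>0$ and the rule is exact for every $F\in V$.
Subtract $u^hf$ from $u^h\phi$ and use positivity of the weights.
The error is at most
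\[
\sum_jw_ju_j^hZ(u_j)g(u_j)+\int u^hZg\,d\omega
=2\int u^hZg\,d\omega\leq\frac\eps4\,\Eh,
\]
by exactness on $u^hg$, Lemma~\ref{lem:majorant}, and admissibility.
\end{proof}

Taking Lebesgue measure for $\omega$ proves Theorem~\ref{thm:rule}.

\section{Construction of the rule}
\label{app:cost}

\subsection{A scalar grid}
\label{app:grid}

We prove Proposition~\ref{prop:cost}(a).
Put $J=\lceil8\ln(2\cdot3^{3d+2}/\eps)\rceil$ and $u_0=1/(J\,\E S)$.
Let $\omega$ be the $J$-point Gauss--Legendre rule on each of $[0,u_0],[u_0,2u_0],[2u_0,4u_0],\dots$, continued until $J/\delta$ is reached.
It has $O(\ell\log(\kappa\ell))$ atoms.

On a panel of length $v$, the integral of $F$ minus its Gauss sum equals $F^{(2J)}(\zeta)/(2J)!$, for some $\zeta$ in the panel, times the squared $L^2$ norm of the monic Legendre polynomial.
Comparison with the monic Chebyshev polynomial bounds this squared norm by $4v^{2J+1}16^{-J}$.
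In particular, $\omega$ underestimates the integral of every completely monotone function, so it is admissible.
For $s>0$ put
\[
e_h(s)=\Bigl|s^{h+1}\int u^he^{-us}\,d\omega(u)-1\Bigr|.
\]
Underestimation and $ue^{-us/2}\leq2/(es)$ show that $e_h(s)\leq1$ for all $s>0$.

Now let $\delta\leq s\leq1/u_0$, and rescale $u$ so that $s=1$.
The function $F=u^he^{-u}$ satisfies $|F^{(2J)}(u)|\leq(u+2J)e^{-u}$.
The panel $[v,2v]$ therefore contributes at most $8\cdot16^{-J}v^{2J+1}(v+J)e^{-v}/(2J)!$.
For $j\geq1$ we have $v^je^{-v}\leq2^j\int_{v/2}^vu^{j-1}e^{-u}\,du$, so the dyadic sum of $v^je^{-v}$ is at most $2^j(j-1)!$.
These panels contribute at most $8(10J+4)4^{-J}$ in total.
The first panel has length at most one and contributes at most $4(1+2J)16^{-J}$.
The omitted tail contributes at most $(J+1)e^{-J}$.
Hence $e_h(s)\leq60\cdot2^{-J}$, and Cauchy--Schwarz gives
\begin{equation}
\Bigl|\int u^h\E[pe^{-uS}]\,d\omega-\E[p/S^{h+1}]\Bigr|
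\leq60\cdot2^{-J}\Eh+\frac{\norm p_2}{(\E S)^{h+1}}\Pr\{S>J\,\E S\}^{1/2}.
\label{eq:grid}
\end{equation}

By \eqref{eq:diag}, $S/\E S$ is a convex combination of $1$ and squares $W^2$ of Gaussian variables with $\E W^2=1$.
Each such square has $\norm{W^2}_2\leq\sqrt3$ and $\E e^{W^2/4}\leq\sqrt{2e}<3$.
Convexity gives $\norm S_2\leq\sqrt3\,\E S$ and $\Pr\{S>J\,\E S\}\leq3e^{-J/4}$.
For $p\neq0$, Jensen's inequality under the density $|p|/\E|p|$ and \eqref{eq:hyper} give
\[
\Eh\geq\E|p|\Bigl(\frac{\E|p|}{\norm p_2\norm S_2}\Bigr)^{h+1}
\geq3^{-3d-1}\frac{\norm p_2}{(\E S)^{h+1}}.
\]
The right side of \eqref{eq:grid} is thus at most $3^{3d+2}e^{-J/8}\Eh\leq\frac\eps2\Eh$.

If $\omega$ has at most $n$ atoms, use it as the rule.
Otherwise apply Proposition~\ref{prop:compress}.
The total error is at most $\frac34\eps\,\Eh$.

After one eigendecomposition, each value of $Z/\Omega$ costs $O(q)$.
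The Stieltjes recurrence for the Jacobi matrix costs $O(n)$ per atom, and one tridiagonal eigenproblem gives the Gauss rule \citep{gautschi2004}.
Since $n=O(q)$, the total is $O(q^3+q\ell\log(\kappa\ell))$.

\paragraph{Ball arithmetic.}
No rank decision is needed if $r$ is replaced by $q$ in \eqref{eq:omega}.
The first rule remains exact.
The analysis of the second used only $\lambda_k>0$, and if $\lambda_k=0$ then $u^h\Omega\phi$ is a polynomial of degree at most $d(k-1)+1$, so that rule is exact as well.
The weight has the basis-free form
\[
Z(u)=\det(I+2uN)^{-1/2}\exp\bigl(-us_0+\tfrac12u^2s^\top(I+2uN)^{-1}s\bigr).
\]
All outputs then arise from ordered eigenvalues, elementary functions, division by positive quantities, and simple zeros of polynomials.
Each step has ball enclosures that shrink to a point as the precision increases.

\subsection{A fixed denominator}

We prove Proposition~\ref{prop:cost}(b).
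Use the first choice in \eqref{eq:omega}, which is exact for every $r$.
If $r=0$, the rule is the one-point Gauss--Laguerre rule, so let $r\geq1$.
Put $c=c_r(u)$ and $\theta_i=\lambda_i/\lambda_r\geq1$, so that $c_i=c/(\theta_i-(\theta_i-1)c)$.
Then
\[
\frac{Z(u)}{\Omega(u)}=e^{-s_*u}c^{(d+1/2)r}\,\Theta(c),\qquad
\Theta(c)=\prod_{i\leq r}(c_i/c)^{d+1/2}e^{-b_i^2(1-c_i)/2}.
\]
The function $\Theta$ is holomorphic in a disc of radius greater than one, so its Taylor coefficients decay geometrically.
Its logarithmic derivative is rational and regular at zero, so these coefficients obey a recurrence of fixed length.

Since $u=(1/c-1)/\lambda_r$, each moment $\int u^jZ\Omega^{-1}du$ with $j\leq dr+1$ is a geometrically convergent series in the integrals
\[
I_\alpha=\int_0^\infty e^{-s_*u}c^\alpha\,du\leq I_{-1/2},\qquad
\alpha\in r/2+\mathbb Z,\quad\alpha\geq-1/2.
\]
Integration by parts gives $s_*I_\alpha+\alpha\lambda_rI_{\alpha+1}=1$.
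One incomplete-gamma value, $I_{1/2}$ or $I_1$, therefore determines all of them.
The moments are obtained within $\eta$ in $O(\log(1/\eta))$ operations.

The nodes and weights are smooth functions of these finitely many moments near their true values, and bisection locates the nodes within $\eta$ in $O(\log(1/\eta))$ steps.
Finally, $\mathcal E_h$ is a norm on the finite-dimensional space of polynomials of degree at most $d$.
A sufficiently small fixed multiple $\eta$ of $\eps$ thus gives \eqref{eq:main}.

\section{Proofs of the certificates}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
The node count is that of Theorem~\ref{thm:rule} with $d=8$.
For every vector $v$, apply \eqref{eq:main} to the nonnegative polynomial $(v^\top z)^2R^2$.
This gives
\begin{equation}
(1-\eps)(M-M_P)\preceq\widehat G\preceq(1+\eps)(M-M_P),
\label{eq:sandwich}
\end{equation}
and hence $L\preceq M\preceq U$.
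Since $M_P\succeq0$,
\[
U-L=\frac{2\eps}{1-\eps^2}\widehat G\preceq\frac{2\eps}{1-\eps}(M-M_P)\preceq4\eps M.
\]
Next, $H^2=P^2+2PR^2/S+R^4/S^2$, and the numerators are nonnegative of degree at most eight.
Equation \eqref{eq:main} gives $|\widehat m-\norm H^2|\leq\eps\norm H^2$.

A unit vector in coefficient space corresponds to a quadratic $\psi$ with $\E\psi^2=1$.
Its inner product with the coefficient error has modulus
\[
\bigl|Q_0[\psi R^2]-\E[\psi R^2/S]\bigr|\leq\eps\,\E[|\psi|R^2/S]\leq\eps\norm H,
\]
because $0\leq R^2/S\leq H$.
This proves the first bound in \eqref{eq:coef}.
As $\norm{(\mu,\beta)}\leq\norm H$, the squared norms of the two coefficient vectors differ by at most $(2\eps+\eps^2)\norm H^2$.
Adding the error of $\widehat m$ proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Let $F_i$ be the projection of $H_i$ on orders $1,\dots,m$.
The computed projection $\widehat F_i$ has coefficient $\E[\psi P]+Q_0[\psi R^2]$ on each normalized Hermite polynomial $\psi$ of these orders.
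The preceding duality argument gives $\|\widehat F_i-F_i\|\leq\eps\norm{H_i}$.
Hence $|\widehat K_{ij}-\E[F_iF_j]|\leq3\eps\norm{H_i}\norm{H_j}$.

Chaos components of different orders are orthogonal across tasks.
Components of order $l$, with coefficient tensors $\Gamma_{i,l}$ and $\Gamma_{j,l}$, have covariance $\langle\Gamma_{i,l},C_{ij}^{\otimes l}\Gamma_{j,l}\rangle/l!$.
Since $\norm{C_{ij}}_{\rm op}\leq1$, Cauchy--Schwarz bounds the sum over $l>m$ by $\norm{C_{ij}}_{\rm op}^{m+1}\rho_{i,m}\rho_{j,m}$.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

For a rational function $g$, let $g^*$ be the function with conjugated coefficients.
Then $gg^*=|g|^2$ on the real line.

\subsection{Arbitrary rules}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $v_i=2n+i$ for $1\leq i\leq2n+1$.
Then $G_{ii}(u)=Z(u)v_i/(u+v_i)$, and $Z(u)=e^{-u}\prod_i(1+u/v_i)^{-1/2}$ for $u\geq0$.
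Let $g(u)=\prod_{j\leq n}(u-u_j)$ and expand
\[
f(u)=\frac{g(u)g^*(u)}{\prod_i(u+v_i)}=\sum_i\frac{\alpha_i}{u+v_i},\qquad
|\alpha_i|=\frac{|g(-v_i)|^2}{(i-1)!\,(2n+1-i)!}.
\]
The function $Zf=\sum_i(\alpha_i/v_i)G_{ii}$ vanishes at every node.
If $E$ denotes the maximum error in the theorem, it follows that
\begin{equation}
\int_0^\infty Zf\,du\leq E\sum_i|\alpha_i|/v_i.
\label{eq:dual}
\end{equation}

Put $\mathcal I=\int_0^\infty|g|^2e^{-5u/2}\,du>0$.
Since $\sum_i1/v_i\leq1$, the left side of \eqref{eq:dual} is at least
\[
\frac{\mathcal I}{\prod_iv_i}=\frac{(2n)!}{(4n+1)!}\,\mathcal I.
\]
Expand $g$ in the orthonormal Laguerre polynomials $\sqrt{5/2}\,L_l(5u/2)$, $l\leq n$.
For $0\leq y\leq12.5n$,
\[
L_l(-y)=\sum_j\binom lj\frac{y^j}{j!}\leq13.5^le^n\leq37^n.
\]
As $5v_i/2\leq12.5n$, Cauchy--Schwarz gives $|g(-v_i)|^2\leq\frac52(n+1)37^{2n}\mathcal I$.
Therefore
\[
\sum_i\frac{|\alpha_i|}{v_i}\leq\frac{5(n+1)}{2(2n+1)}\cdot\frac{4^n\,37^{2n}}{(2n)!}\,\mathcal I.
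\]
Using $(4n+1)!/((2n)!)^2\leq(4n+1)16^n$, we conclude that
\[
E\geq\frac{(64\cdot37^2)^{-n}}{5(n+1)}\geq(640\cdot37^2)^{-n}\geq2^{-20n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
The upper bound is \eqref{eq:sandwich}.
For the lower bound, let $n=n^*(q,\eps)\geq1$.
Either $n\geq q/2$, or $q\geq2n+1$ and Theorem~\ref{thm:lower} applies.
Its profile has $M_P=0$ and $M_{ii}\leq1$, so in the second case $\eps\geq2^{-20n}$.
\end{proof}

\subsection{Rules without spectral adaptation}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Adding nodes of weight zero, we may assume $n\geq2$.
We have $\E e^{-uS_{v,v'}}=e^{-u}vv'/((u+v)(u+v'))$.
Put $\Delta=\ln n/(2n)$ and $v_i=e^{i\Delta}\in[1,\sqrt n]$ for $0\leq i\leq n$.
Choose complex $\alpha_i$ with $\sum_i|\alpha_i|=1$ such that $g(u)=\sum_i\alpha_i/(u+v_i)$ vanishes at the $n$ nodes.
The function $e^{-u}gg^*$ is a combination of the transforms above with total coefficient mass at most one.
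The rule assigns it the value zero, so
\begin{equation}
\int_0^\infty e^{-u}|g(u)|^2\,du\leq\eps.
\label{eq:small}
\end{equation}

The inverse of the Cauchy matrix $(1/(v_i+v_l))_{i,l}$ has entries of modulus
\[
\frac{4v_iv_l}{v_i+v_l}\,\gamma_i\gamma_l,\qquad
\gamma_i=\prod_{j\neq i}\frac{v_i+v_j}{|v_i-v_j|}=\prod_{j\neq i}\coth\frac{|i-j|\Delta}2.
\]
Since $\ln\coth(y/2)$ is decreasing with integral $\pi^2/4$ over $(0,\infty)$, we have $\ln\gamma_i\leq\pi^2/(2\Delta)$.
Put $\eta=\max_l|g(v_l)|\leq1$.
Recovering the $\alpha_i$ from the values $g(v_l)$ gives
\[
1=\sum_i|\alpha_i|\leq2\sqrt n\,(n+1)^2e^{\pi^2/\Delta}\,\eta.
\]
On $[0,\infty)$ we have $|g'|\leq1$.
Hence $|g|\geq\eta/2$ on an interval of length $\eta/2$ inside $[0,\sqrt n]$, and \eqref{eq:small} gives $\eps\geq e^{-\sqrt n}\eta^3/8$.
Therefore
\[
\ln(1/\eps)\leq\frac{6\pi^2n}{\ln n}+O(\sqrt n).
\]
Thus $n\to\infty$ as $\eps\to0$, and inverting this inequality proves the theorem.
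\end{proof}

\end{document}
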